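# Achieving Quadratic Delay Exponents in OFDM Downlink with 0–1 Arrivals and Bounded OFF Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay guarantees for an OFDM downlink with $n$ users and $n$ ON/OFF channels usually state that the largest delay exceeds a threshold $b$ with probability about $e^{-nI(b)}$. Qian, Ji, Srinivasan and Shroff gave such a guarantee for *oldest packets first* (OPF) policies over alternating renewal channels, leaving a gap when the OFF periods are not geometric. We determine how much can be gained when each user receives at most one packet per time-slot, for aperiodic channels and under mild assumptions on the arrivals.

If OFF periods last at most $d$ slots, the optimal violation probability is $e^{-\Theta(n^2)}$ for every fixed $b\ge d$. As $n$ and $b$ both grow, it is $\exp(-(1+o(1))\theta^*n^2b)$, and we give a formula for $\theta^*$. No policy does better, even with knowledge of the future, and a known greedy policy attains this value. In contrast, one OPF policy has violation probability at least $e^{-O(n)}$ for each fixed $b$. For unbounded OFF periods with submultiplicative tails, we find the optimal decay rate in $b$ up to a factor that tends to one with $n$. It has order $n^2$ exactly when the OFF period is sub-Gaussian, and order $n^\kappa$ for Weibull shape $1\le\kappa<2$.

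## I. Introduction

The base station of an OFDM cell must decide, in every time-slot, which user each sub-carrier will serve. A standard model has $n$ queues and $n$ servers, joined by links that switch between ON and OFF. Delay is measured by the probability that some packet has waited more than $b$ slots.

Bodas et al. [2] studied queue lengths in this model as $n\to\infty$. For channels that are i.i.d. over time, Sharma and Lin [3] analyzed delay under Delay Weighted Matching (DWM). Ji et al. [4] then showed that every OPF policy has the optimal delay rate-function. The cheaper Delay-based Server-Side-Greedy (D-SSG) policy was shown to be nearly optimal in [5].

The closest work is that of Qian et al. [1], in which each link is an alternating renewal process. With at most one arrival per user and slot, they show that every OPF policy has rate-function at least
$$I_0(b)=\log\frac1{\pi_0}+b\log\frac1{1-\hat q}.$$
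Here $\pi_0$ is the stationary OFF probability, and $\hat q$ is the smallest conditional ON probability given the past. This meets their upper bound when the channel is non-negatively correlated and its OFF periods are geometric. For bounded OFF periods and $b\ge1$, their upper bound is infinite while $I_0(b)$ is finite. This raises the question: *how small can the violation probability be when OFF periods are lighter-tailed than geometric, and does the OPF property suffice to get there?*

Our contributions are as follows. All of them assume 0–1 arrivals and the regularity conditions of Section II.

- We define a quantity $\theta_n$ and show that, for large $n$ and then large $b$, no policy has violation probability below $e^{-(1+\epsilon)\theta_nb}$ (Theorem 1).
- In the same regime, every *age-maximal* policy, including DWM and D-SSG, achieves $e^{-(1-\epsilon)\theta_nb}$ (Theorem 2). For bounded OFF periods, $\theta_n\sim\theta^*n^2$ with $\theta^*>0$, and both bounds hold however $n$ and $b$ tend to infinity.
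- For fixed $b$, an exponent of order $n^2$ is achievable if and only if no OFF period can exceed $b$ slots (Theorem 3).
- We relate the growth of $\theta_n$ to the tail of the OFF period, with a transition at Gaussian tails (Theorem 4).
- The OPF property alone guarantees only an exponent of order $n$ (Theorem 5).

For a fixed number of users, it is a familiar principle that a large-threshold exponent is a minimum of cost per unit of drift [6]–[9]. In the single-channel model of [7], the minimum also ranges over the number of affected users. Our definition of $\theta_n$ follows this principle, and our union bounds over all-OFF rectangles are of the type used in [2], [3]. To our knowledge, the superlinear exponents and their constants are new. The main tool is a sample-path bound that is uniform in $n$ (Lemma 4).

Section II gives the model. Sections III and IV prove the upper bound and its achievability. Section V compares the result with the OPF guarantee, Section VI solves an example, and Section VII concludes.

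## II. System Model

We use the model of [1], with queues $Q_1,\dots,Q_n$ and $n$ servers. Packets arrive at the beginning of a slot and leave at its end. In each slot, a server can serve one packet from a queue connected to it, and a queue may use several servers. The *age* of a packet in slot $t$ is $t$ minus its arrival slot.

Let $W(t)$ be the largest age at the beginning of slot $t$. Let $B_\ell(t)$ be the number of packets that have age at least $\ell$ in slot $t$ and remain after its service. Thus $W(0)>b$ if and only if $B_b(-1)>0$. We write $[k]=\{1,\dots,k\}$, and $H$ for the binary entropy function. Logarithms are natural.

### A. Arrival Process

The arrival processes $A_i(\cdot)$ are stationary, i.i.d. across users, and independent of the channels. Let $A(t)=\sum_iA_i(t)$.

***Assumption 1:*** $A_i(t)\in\{0,1\}$, and there is $a>0$ such that $\mathbb P(A_i(1)=\dots=A_i(t)=1)\ge a^t$ for all $t$.

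***Assumption 2:*** The mean is $p<1$. For all $\epsilon,\delta>0$ there is $I_B(\epsilon,\delta)>0$ such that, for all large $n$ and $t$,
$$\mathbb P\big(|A(\tau)-pn|>\epsilon n\text{ for more than }\delta t\text{ slots }\tau\in[t]\big)\le e^{-ntI_B(\epsilon,\delta)}.$$

Assumption 2 is that of [1]. Assumption 1 is a quantitative form of the case $L=1$ of [1], where $L$ is the largest batch size. Both hold for Bernoulli arrivals with $0<p<1$.

**Remark 1.** In the model of [1], only the case $L=1$ can have a superlinear exponent. If $L\ge2$, then $b+1$ slots of maximal arrivals force a violation under every policy, and this event has probability $e^{-O(n)}$.

### B. Stochastic Connectivity

The $n^2$ link processes $C_{i,j}(t)\in\{0,1\}$ are independent copies of a stationary alternating renewal process. Its ON periods $U$ and OFF periods $D$ take positive integer values. Let $d\le\infty$ be the supremum of the support of $D$.

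***Assumption 3:*** $U+D$ is aperiodic with mean $\mu<\infty$. There is $K\ge1$ such that $\mathbb P(D>k+r)\le K\,\mathbb P(D>k)\,\mathbb P(D>r)$ for all integers $k,r\ge0$.

The second condition is not in [1]. It holds for every bounded $D$, and for Weibull laws of shape at least one, including the geometric law. Put $\pi_0=\mathbb E[D]/\mu$.

For a finite set $S$ of slots, let $g(S)$ be the probability that a given link is OFF throughout $S$, and let $J(S)=-\log g(S)$. Define
$$\gamma=\inf_{S\ne\emptyset}\frac{J(S)}{|S|},\qquad 
\Phi(y)=\lim_{\delta\downarrow0}\,\liminf_{w\to\infty}\frac1w\min_{\substack{S\subseteq[w]\\|S|\ge(y-\delta)w}}J(S),\quad 0\le y\le1. \tag{1}$$
So $\Phi(y)$ is the least cost per slot of keeping a link OFF on a prescribed set of density $y$. It is nondecreasing, may be infinite, and satisfies $\Phi(y)\ge\gamma y$. Since links are independent,
$$\mathbb P\big(N\text{ prescribed (link, slot) pairs are all OFF}\big)\le e^{-\gamma N}. \tag{2}$$

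**Lemma 1.** *There are $c_0\ge0$ and $\rho_k\downarrow0$ such that, for finite nonempty $S_1,S_2$ with $k=\min S_2-\max S_1\ge1$:*

(a) $J(S_1\cup S_2)\ge J(S_1)+J(S_2)-c_0$;

(b) $|g(S_1\cup S_2)-g(S_1)g(S_2)|\le\rho_k\,g(S_1)g(S_2)$.

**Lemma 2.** (a) $\gamma>0$.

(b) $\inf_{y>0}\Phi(y)/y=\gamma$.

(c) *If $0<\delta<y$ and $\Phi(y)<\infty$, then for every large $T$ there is $S\subseteq[T]$ with $|S|\ge(y-\delta)T$ and $J(S)\le(\Phi(y)+\delta)T$.*

Both lemmas are proved in Appendix A.

### C. Problem Formulation

The *delay exponent* of a policy $\mathbf P$ is
$$E_{\mathbf P}(n,b)=-\log\mathbb P(W(0)>b).$$
The rate-function of [1] is the limit of $E_{\mathbf P}(n,b)/n$.

We start the system empty in slot $-T_0$. For given $n$ and $b$, each of our bounds holds for all sufficiently large $T_0$. It therefore also holds in any steady state obtained by letting $T_0\to\infty$.

## III. An Upper Bound on the Delay Exponent

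Suppose that a fraction $x$ of the users receive a packet in every slot and lose all their links in a common set of slots of density $y$. This costs about $n^2x\Phi(y)$ per slot, and their delay grows by at least $1-(1-y)/x$ per slot. Accordingly, for $x,y\le1$ with $x+y>1$, define
$$F(x,y)=\frac{x^2\,\Phi(y)}{x+y-1},\qquad \theta_n=n^2\inf_{k\in[n],\,y}F(k/n,y),\qquad\theta^*=\inf_{x,y}F(x,y). \tag{3}$$
As $\Phi$ is nondecreasing, omitting $y=1$ changes neither infimum. Clearly $\theta_n\ge\theta^*n^2$, and continuity in $x$ gives $\theta_n/n^2\to\theta^*$.

For $v=1-y>0$, the function $x^2/(x-v)$ decreases on $(v,2v]$ and increases afterwards. Together with $xy\ge x+y-1$, this gives
$$F(x,y)\ge\gamma x\ \text{ always},\qquad F(x,y)\ge F(1,y)\ge\gamma\ \text{ if }y\le\tfrac12. \tag{4}$$
By Lemma 2(b), $\inf_yF(1,y)=\gamma$. Hence $\gamma n\le\theta_n\le\gamma n^2$, and
$$\theta^*=\min\Big\{\gamma,\ \inf_{1/2\le y<1}4(1-y)\Phi(y)\Big\}. \tag{5}$$
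If $d<\infty$, then $\Phi(y)=\infty$ for $y>d/(d+1)$. In that case (4) gives $\theta^*\ge\gamma/(d+1)>0$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon>0$. There are $n_0$ and $b_0(n)$ such that every policy $\mathbf P$, even one that knows all future arrivals and channel states, satisfies*
$$E_{\mathbf P}(n,b)\le(1+\epsilon)\,\theta_nb\qquad\text{for }n\ge n_0,\ b\ge b_0(n).$$
*If $d<\infty$, then $b_0$ can be chosen independent of $n$.*

*Proof.* Take $k\in[n]$ and $S\subseteq[T]$ with $k(T-b)>n(T-|S|)$, and identify $[T]$ with the slots $-T,\dots,-1$. Suppose that $Q_1,\dots,Q_k$ each receive a packet in all these slots, and that all their links are OFF on $S$.

These queues receive $k(T-b)$ packets in slots $-T,\dots,-b-1$. At most $n(T-|S|)$ of them can leave before slot $0$. Thus $W(0)>b$, and
$$E_{\mathbf P}(n,b)\le knJ(S)+kT\log(1/a). \tag{6}$$

Let $x=k/n$, let $\Phi(y)<\infty$, and let $0<\delta<x+y-1$. Put $T=\lfloor xb/(x+y-1-\delta)\rfloor+1$, which exceeds $b$. Once $b$ exceeds a bound depending only on $y$ and $\delta$, Lemma 2(c) provides a set $S$ to which (6) applies. Therefore
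$$\frac{E_{\mathbf P}(n,b)}{n^2b}\le\Big(\frac{x^2}{x+y-1-\delta}+\frac xb\Big)\Big(\Phi(y)+\delta+\frac{\log(1/a)}n\Big). \tag{7}$$

*Case 1: $d<\infty$.* Fix $(x_*,y)$ with $F(x_*,y)<(1+\epsilon)\theta^*$, and take $k=\lceil x_*n\rceil$. For a small fixed $\delta$, the right side of (7) is below $(1+\epsilon)\theta^*$ for all large $n$ and $b$. Now use $\theta^*n^2\le\theta_n$.

*Case 2: $d=\infty$.* Fix $y_0$ with $F(1,y_0)\le(1+\epsilon)\gamma$. For each $n$, choose $(k,y)$ with $n^2F(k/n,y)\le(1+\epsilon)\theta_n$. If $y<1/2$, replace this pair by $(n,y_0)$, which by (4) loses at most a factor $1+\epsilon$.

Now $\Phi(y)\ge\gamma\min\{y_0,1/2\}$, so $\log(1/a)/n\le\epsilon\Phi(y)$ for large $n$. Taking $\delta$ small and then $b$ large in (7) gives $E_{\mathbf P}(n,b)\le(1+\epsilon)^4\theta_nb$. Rescaling $\epsilon$ finishes the proof. ∎

## IV. Achievable Delay Exponent of Age-maximal Policies

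**Definition 1.** A policy is *age-maximal* if, whenever it leaves a packet of $Q_i$ unserved in a slot, every server connected to $Q_i$ in that slot serves a packet of at least the same age.

DWM [3], [4] uses a maximum-weight matching between packets and servers. We take the weights to be positive and strictly larger for packets of larger age, as in [4]. DWM is then age-maximal, since otherwise reassigning one server would increase the weight.

D-SSG [5] lets each server in turn take an oldest remaining packet from the nonempty queues connected to it. It is age-maximal by construction and uses $O(n^2)$ operations per slot. Neither policy needs to know $b$ or any statistics.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\epsilon>0$. There are $n_0$ and $b_0(n)$ such that every age-maximal policy $\mathbf P$ satisfies*
$$E_{\mathbf P}(n,b)\ge(1-\epsilon)\,\theta_nb\qquad\text{for }n\ge n_0,\ b\ge b_0(n).$$
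*If $d<\infty$, then $b_0$ can be chosen independent of $n$.*

There are two difficulties. First, the set of users in outage can change over time. Second, $o(n)$ slots of maximal arrivals cost nothing on the scale $n^2$, so we cannot afford a constant error in each slot.

### A. Properties of Age-maximal Policies

Call slot $t$ a *$\delta$-reset* if $B_1(t)=0$ and $B_0(t)<\delta n$. Slots before the start of the system count as resets.

**Lemma 3.** *For every sufficiently small $\delta>0$ there are $c_1,n_1,T_1>0$ with the following property. Under any age-maximal policy, if $n\ge n_1$ and $T\ge T_1$, the probability that $T$ given consecutive slots contain no $\delta$-reset is at most $e^{-c_1nT}$.*

The proof is in Appendix B.

Fix $\epsilon\in(0,1/8)$ and a positive integer $w$. A *window* is a block of $w$ consecutive slots. For $k\in[n]$ let
$$\hat x_k=\min\{(1+\epsilon)k/n,\,1\}.$$
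An *outage* is a pair $(X,Y)$, where $X$ is a nonempty set of queues and $Y$ is a set of (server, slot) pairs in a window. It *occurs* if $C_{i,j}(t)=0$ for all $i\in X$ and $(j,t)\in Y$. Its *severity* is
$$z(X,Y)=w-\frac{nw-|Y|}{n\hat x_{|X|}}. \tag{8}$$
Let $Z$ be the largest severity of an outage that occurs in the window. It depends only on the channels. We have $0\le Z\le w$, because $([n],\emptyset)$ always occurs and has severity zero.

Put $\eta=\log(1+\epsilon)/(w+1)$, and define
$$h(v)=\begin{cases}e^{\eta v}/\eta,&v\le0,\\ 1/\eta+v,&v\ge0,\end{cases}\qquad
\Psi(t)=\min\{u\ge w:\ B_\ell(t)\le n\,h(u-\ell)\text{ for all }\ell\ge0\}.$$
Thus $\Psi(t)$ measures how far the curve $nh$ must be shifted to lie above the age profile of the backlog. The function $h$ is positive, convex and strictly increasing, with $h'(v)=\min\{1,e^{\eta v}\}$.

**Lemma 4.** *Under an age-maximal policy, $\Psi(t+w)\le\Psi(t)+Z$, where $Z$ refers to the window $t+1,\dots,t+w$.*

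*Proof.* Let $u=\Psi(t+w)$. We may assume $u>w$. Only finitely many $B_\ell$ are nonzero, so some constraint is tight:
$$B_\ell(t+w)=nh(u-\ell).$$
We may take $\ell\ge w$. Indeed, for $\ell<w$ we have $B_\ell\le B_w+n(w-\ell)$ and $h(u-\ell)=h(u-w)+w-\ell$, so tightness at $\ell$ implies tightness at $w$.

Put $v=u-\ell$. Call a packet *old* if it arrived by slot $t+w-\ell$, which is at most $t$. Let $X$ be the set of queues that hold an old packet after slot $t+w$. A queue holds at most one packet of each age, so
$$|X|\ge B_\ell(t+w)-B_{\ell+1}(t+w)\ge n\big(h(v)-h(v-1)\big)\ge nh'(v-1).$$
Consequently, for $0\le r\le w$,
$$h'(v+r)\le\min\{1,\,e^{\eta(w+1)}h'(v-1)\}\le\hat x_{|X|}. \tag{9}$$

Let $Y$ be the set of (server, slot) pairs in the window that are connected to no queue of $X$. Each queue of $X$ has an old packet that waits through the whole window. By age-maximality, every pair outside $Y$ serves an old packet. By (8), there are at least $(w-Z)n\hat x_{|X|}$ such pairs. Using (9),
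$$nh(\Psi(t)-\ell+w)\ge B_{\ell-w}(t)\ge nh(v)+(w-Z)n\hat x_{|X|}\ge nh(v+w-Z).$$
Since $h$ is strictly increasing, $\Psi(t)\ge u-Z$. ∎

We next bound the probability of large severities. Set
$$\lambda=\theta^*\ \text{ if }d<\infty,\qquad\lambda=\frac{\theta_n}{(1+3\epsilon)n^2}\ \text{ if }d=\infty.$$
In both cases $0<\lambda\le\gamma$.

**Lemma 5.** *For each $n$ there are arbitrarily large $w$ such that, for all $x\in\{\hat x_1,\dots,\hat x_n\}$ and $S\subseteq[w]$,*
$$\frac{(1-\epsilon)\lambda}{x^2}\big(|S|-(1-x)w\big)\le\max\{\gamma|S|,\ J(S)-2c_0\}. \tag{10}$$
*If $d<\infty$, these values of $w$ can be chosen independent of $n$.*

The proof is in Appendix C.

**Lemma 6.** *For every $\zeta>0$ there is $n_2$ with the following property. If $n\ge n_2$, $w\ge1/\zeta$, and $w$ is as in Lemma 5, then for any $R$ consecutive windows and any $u>0$,*
$$\mathbb P(Z_1+\dots+Z_R\ge u)\le\exp\big(2\zeta nwR-(1-3\epsilon)\lambda n^2u\big).$$

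*Proof.* On this event, outages $(X_r,Y_r)$ occur in some of the windows, at most one being selected per window, with severities $z_r>0$ and $\sum_rz_r\ge u$. Fix one such list of outages.

Let $S_r^{ij}$ be the set of slots in window $r$ in which the list requires link $(i,j)$ to be OFF. The list occurs with probability $e^{-\mathcal C}$, where $\mathcal C=\sum_{i,j}J(\bigcup_rS_r^{ij})$. By (2),
$$\mathcal C\ge\gamma\sum_r|X_r||Y_r|. \tag{11}$$

For each link we also have
$$J\Big(\bigcup_rS_r^{ij}\Big)\ge\sum_r\max\{\gamma|S_r^{ij}|,\ J(S_r^{ij})-2c_0\}.$$
To see this, cut the time axis before and after each window in which the second entry is the larger one. By Lemma 1(a), each cut loses at most $c_0$. On the remaining pieces, use $J(S)\ge\gamma|S|$.

Apply (10) with $x_r=\hat x_{|X_r|}$, and sum over $i\in X_r$ and $j\in[n]$. Since $|Y_r|-(1-x_r)nw=nx_rz_r$ and $|X_r|\ge nx_r/(1+\epsilon)$,
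$$\mathcal C\ge\sum_r|X_r|\frac{(1-\epsilon)\lambda}{x_r^2}\,nx_rz_r\ge\frac{1-\epsilon}{1+\epsilon}\lambda n^2u. \tag{12}$$

Average (11) and (12) with weights $\epsilon$ and $1-\epsilon$, and sum over all lists. This gives
$$\mathbb P\Big(\sum_rZ_r\ge u\Big)\le e^{-(1-3\epsilon)\lambda n^2u}(1+M)^R,\qquad M=\sum_{(X,Y):\,z(X,Y)>0}e^{-\epsilon\gamma|X||Y|}.$$
Choose $k_0$ with $e^{-\epsilon\gamma k_0}\le\zeta$, and fix $X$.

- If $|X|\ge k_0$, the sum over $Y$ is at most $(1+\zeta)^{nw}\le e^{\zeta nw}$.
- If $|X|<k_0$, positive severity forces $nw-|Y|<2k_0w$. The number of such $Y$ is at most $e^{nwH(2k_0/n)}\le e^{\zeta nw}$ for $n\ge n_2$, where $n_2$ does not depend on $w$.

There are $2^n-1$ choices of $X$, so $1+M\le2^ne^{\zeta nw}\le e^{2\zeta nw}$. ∎

### B. Achievable Delay Exponent

*Proof of Theorem 2.* Fix $\delta$ and $c_1$ as in Lemma 3, and let $\zeta=\epsilon c_1$. Take $n\ge\max\{n_1,n_2\}$ and choose $w\ge1/\zeta$ by Lemma 5. If $d<\infty$, choose $w>d$ independent of $n$. In that case every lower bound on $b$ required below is also independent of $n$.

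Let $b\ge w$ and $R=\lceil\lambda nb/(c_1w)\rceil$. Divide the slots $-Rw,\dots,-1$ into $R$ windows. For large $b$, Lemma 3 shows that they contain a $\delta$-reset except with probability at most $e^{-\lambda n^2b}$.

Suppose that $s_0$ is such a reset and that $W(0)>b$. A late packet has positive age in slots $-b,\dots,-1$, so $s_0\le-b-1\le-w-1$. Let $s_1\le-w-1$ be the last slot of the window containing $s_0$.

Every packet left after $s_1$ has age less than $w$. Hence $B_\ell(s_1)\le n\max\{w-\ell,0\}\le nh(w-\ell)$, and $\Psi(s_1)=w$. By Lemma 4,
$$\max\{\Psi(-w-1),\Psi(-1)\}\le w+\sum_{r=1}^RZ_r. \tag{13}$$
We bound the left side from below, using $h(v)\le e^{\eta v}/\eta$ for all $v$.

*Case 1: $d<\infty$.* Each of the $n$ links of the late packet's queue is ON at least once in the last window. At each such time, the server serves a packet that arrived by slot $-b-1$. So $B_{b-w}(-w-1)\ge n$, and
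$$\Psi(-w-1)\ge b-w-\eta^{-1}\log(1/\eta).$$

*Case 2: $d=\infty$.* From $B_b(-1)\ge1$ we get $\Psi(-1)\ge b-\eta^{-1}\log(n/\eta)$.

In both cases, (13) implies $\sum_rZ_r\ge(1-\epsilon)b$ for large $b$. Also $2\zeta nwR\le3\epsilon\lambda n^2b$ for large $b$. Lemma 6 now yields
$$\mathbb P(W(0)>b)\le e^{-\lambda n^2b}+e^{-(1-7\epsilon)\lambda n^2b}.$$
Finally, $\lambda n^2\ge\theta_n/(1+3\epsilon)$ for large $n$. Rescaling $\epsilon$ proves the theorem. ∎

### C. Delay Exponent at a Fixed Threshold

We now locate the threshold at which the order of the exponent changes. Let $k_i(t)$ be the number of servers connected to $Q_i$ in slot $t$. Let $\mathrm{DWM}^+$ be DWM with weight $1+\text{age}+k_i(t)/(n+1)$ for a packet in $Q_i$. It breaks ties in favor of the best-connected queues.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix $b\ge0$.*

(a) *Uniformly over all policies, $E_{\mathbf P}(n,b)=O(n^2)$. If $b<d$, then $E_{\mathbf P}(n,b)=O(n)$.*

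(b) *If $b\ge d$, then $E_{\mathrm{DWM}^+}(n,b)=\Omega(n^2)$.*

*Proof.* (a) By Lemma 1(b), a set $S$ of $b+1$ widely spaced slots has $J(S)<\infty$. Apply (6) with this set and $k=n$. If $b<d$, then $J([b+1])<\infty$, and we apply (6) with $k=1$, $T=b+1$ and $S=[T]$.

(b) We first show that, for every $\beta>0$ and uniformly in $t$,
$$\mathbb P(B_0(t)\ge\beta n)\le e^{-\Omega(n^2)}. \tag{14}$$
Let $n-\Delta(s)$ be the size of a maximum matching between queues and servers in slot $s$. At least $A(s)-\Delta(s)$ packets can be served in that slot. As its weights are positive, $\mathrm{DWM}^+$ leaves no augmenting path and serves as many packets as possible. Hence $B_0(s)\le B_0(s-1)+\Delta(s)$.

By König's theorem, slot $s$ has a set $X$ of queues and a set $V$ of servers with no ON link between them and $|X|+|V|=n+\Delta(s)$. Since $(n-|X|)(n-|V|)\ge0$, we have $|X||V|\ge n\Delta(s)$.

Take a small $\delta\le\beta/2$ and $T=\lfloor\gamma\beta n/(4\log4)\rfloor$. If $B_0(t)\ge\beta n$, then the $T$ slots ending at $t$ either contain no $\delta$-reset or satisfy $\sum_s\Delta(s)\ge\beta n/2$. There are at most $4^n$ pairs $(X,V)$ per slot. So Lemma 3 and (2) bound the probability by
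$$e^{-c_1nT}+4^{nT}e^{-\gamma\beta n^2/2},$$
which proves (14).

It suffices to treat $b=d$. Put $\tau=-d-1$ and $\beta=\pi_0/4$. By (14), we may assume that $B_0(\tau-1)$ and $B_0(\tau)$ are both less than $\beta n$. Suppose that a packet in $Q_i$ arrived by slot $\tau$ and remains after slot $-1$. Let $k=k_i(\tau)$.

Each of the $n-k$ links of $Q_i$ that are OFF in slot $\tau$ is ON in one of the next $d$ slots. Its server then serves a packet that arrived by slot $\tau$. Thus $n-k\le B_0(\tau)<\beta n$.

In slot $\tau$, the $k$ connected servers serve packets whose weight is at least that of the late packet. Fewer than $\beta n$ of these arrived before $\tau$. The others are new packets in distinct queues, each connected to at least $k$ servers.

So more than $(1-2\beta)n$ queues have more than $(1-\beta)n$ ON links, and fewer than $\frac34\pi_0n^2$ links are OFF in slot $\tau$. By Hoeffding's inequality, this has probability at most $e^{-\pi_0^2n^2/8}$. ∎

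**Remark 2.** Aperiodicity cannot be dropped. If $U=D=1$, then with probability $2^{-n\lceil\sqrt n\rceil}$ the first $\lceil\sqrt n\rceil$ servers are isolated in every even slot. Maximal arrivals for $2\lceil(b+1)\sqrt n\rceil$ slots then force a violation. Hence $E_{\mathbf P}(n,b)=O(n^{3/2})$ for every policy.

## V. The Relationship Between $\theta_n$ and $I_0(b)$

The guarantee $nI_0(b)$ is linear in $n$. We first describe how much faster $\theta_n$ can grow, and then show that the OPF class as a whole does not share in this gain.

### A. Growth of $\theta_n$

Let $u_0$ be the smallest possible length of an ON period.

**Theorem 4.** *Let Assumption 3 hold.*

(a) *$\theta^*>0$ if and only if $\mathbb P(D>k)\le e^{-ck^2}$ for some $c>0$ and all large $k$.*

(b) *If $\mathbb P(D>k)=e^{-\beta k^\kappa}$ for all $k\ge0$, with $\beta>0$ and $1\le\kappa<2$, then (with $0^0=1$)*
$$\theta_n\sim\beta\,u_0^{\kappa-1}\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}\;n^\kappa.$$

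*Proof.* We estimate $\Phi$ near $1$. Alternating OFF periods of length $m$ with ON periods of length $u_0$ gives
$$\Phi\Big(\frac m{m+u_0}\Big)\le\frac{-\log\mathbb P(D=m)-\log\mathbb P(U=u_0)}{m+u_0}. \tag{15}$$

For a lower bound, suppose that $\mathbb P(D>k)\le e^{-\beta k^\kappa}$ for large $k$, where $\kappa\ge1$. Let $0<\beta'<\beta$. Since $g([m])=\mu^{-1}\sum_{r\ge m-1}\mathbb P(D>r)$, there is $c_2\ge0$ with $J([m])-c_0\ge\beta'm^\kappa-c_2$ for all $m\ge1$.

Let $S\subseteq[w]$ have $|S|\ge(1-v)w$. A gap of $S$ shorter than $u_0$ cannot hold an ON period, so filling it does not change $J(S)$. After all such gaps are filled, at most $N=vw/u_0+1$ runs remain. Lemma 1(a) and Jensen's inequality give $J(S)\ge\beta'|S|^\kappa N^{1-\kappa}-c_2N$. Therefore
$$\Phi(1-v)\ge\beta'(1-v)^\kappa(u_0/v)^{\kappa-1}-c_2v/u_0,\qquad0<v<1. \tag{16}$$

(a) Under the tail condition, (16) with $\kappa=2$ gives $\liminf_{v\downarrow0}v\Phi(1-v)>0$. Also $v\Phi(1-v)\ge\gamma v/2$ for $v\le1/2$. So $\theta^*>0$ by (5). If the tail condition fails, then $-\log\mathbb P(D=m)=o(m^2)$ along a sequence $m\to\infty$. Then (15) and (5) give $\theta^*=0$.

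(b) Here $-\log\mathbb P(D=m)\sim\beta m^\kappa$. By (15), (16) and monotonicity, $\Phi(1-v)\sim\beta(u_0/v)^{\kappa-1}$ as $v\downarrow0$. Moreover,
$$\inf_{0<v<x}\frac{x^2v^{1-\kappa}}{x-v}=\frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}\,x^{2-\kappa}.$$
Taking $x=1/n$ gives the upper estimate for $\theta_n$.

For the lower estimate, fix a small $v_0>0$. For $v\le v_0$, use the same two formulas and $x^{2-\kappa}\ge n^{\kappa-2}$. For $v>v_0$, (4) gives $F\ge\gamma v_0$, which is of larger order than $n^{\kappa-2}$. Let $n\to\infty$ and then $v_0\to0$. ∎

Geometric OFF periods, which form Condition B of [1], are the case $\kappa=1$. They give $\theta_n$ its smallest possible order.

### B. What the OPF Property Guarantees

As in [4], order packets by arrival slot and then by queue index. A policy is OPF if, in each slot, it serves the longest initial segment of the waiting packets that can be served. DWM with the weights of [4] is an OPF policy [4]. Let $\mathbf P_0$ be the OPF policy that serves this segment and nothing else.

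**Theorem 5.** *Let Assumptions 1–3 hold.*

(a) *For $n>b$, $E_{\mathbf P_0}(n,b)\le(b+1)\big(n\log(1/\pi_0)+\log(1/p)\big)$.*

(b) *For every $S\subseteq[T]$ with $|S|=b+1$, $E_{\mathbf P_0}(n,b)\le n\big(J(S)+T\log(1/a)\big)$.*

*Proof.* Under $\mathbf P_0$, no packet leaves before an earlier one in the order.

(a) With probability $(p\pi_0^n)^{b+1}$, each $Q_r$ with $r\in[b+1]$ receives a packet in slot $-b-1$ and is isolated in slot $-b-2+r$. By induction on $r$, this packet of $Q_r$ remains after slot $-b-2+r$. The case $r=b+1$ gives $W(0)>b$.

(b) Identify $[T]$ with the slots $-T,\dots,-1$. Suppose that every queue receives a packet in each of them, and that $Q_1$ is isolated on $S$. This has probability at least $a^{nT}g(S)^n$.

Successive packets of $Q_1$ from these slots are $n$ positions apart in the order. So at most one of them leaves in any slot, and none leaves in a slot of $S$. At most $T-b-1$ of them leave in total, and the one that arrived in slot $-b-1$ remains. ∎

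For bounded OFF periods and a large fixed $b$, two OPF policies therefore have exponents of orders $n$ and $n^2$.

## VI. A Closed-form Example

Fix $q\in(0,1)$ and a finite $d\ge1$, and put $I_X=\log\frac1{1-q}$. Let a link be ON with probability $q$ regardless of its past, except that it is always ON after $d$ consecutive OFF slots. This channel satisfies Assumption 3 and has $\hat q=q$, so
$$I_0(b)=\log(1/\pi_0)+bI_X.$$

Every conditional OFF probability is at most $1-q$. Hence $\gamma\ge I_X$ and $\Phi(y)\ge yI_X$. A set of $m$ runs of length $d$, separated by single slots, has $g(S)\ge(1-\pi_0)(1-q)^{dm}$. So $\gamma=I_X$, and $\Phi(y)=yI_X$ at $y=d/(d+1)$. Beyond that point $\Phi$ is infinite.

By (5) and Theorems 1 and 2, under Assumptions 1 and 2 the optimal exponent is
$$(1+o(1))\,\frac{4d}{(d+1)^2}\,I_X\,n^2b\qquad\text{as }n,b\to\infty\text{ in any manner}.$$
DWM and D-SSG both attain it. In the minimizing event of Section III, a fraction $2/(d+1)$ of the users are isolated together in $d$ out of every $d+1$ slots.

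For $d=1$ this is the negatively correlated Markov channel with $p_{01}=1$ and $p_{10}=1-q$. Take Bernoulli arrivals and $S=\{1,3,\dots,2b+1\}$, for which $J(S)=I_0(b)$. Theorem 5(b) gives
$$E_{\mathbf P_0}(n,b)/n\le I_0(b)+(2b+1)\log(1/p).$$
Letting $p\to1$ shows that, on this channel, no load-independent guarantee for the whole OPF class can exceed $I_0(b)$. Yet every age-maximal policy has exponent $(1+o(1))I_Xn^2b$, with the same constant $I_X$ and with $n^2$ in place of $n$.

## VII. Conclusion

For 0–1 arrivals and aperiodic channels with bounded OFF periods, under Assumptions 1 and 2, the optimal delay exponent is quadratic in $n$ once the threshold reaches the longest OFF period. Its growth in $b$ is given by (5), and it is attained by every age-maximal policy but not by every OPF policy.

Two questions remain open. We have found the order of the exponent at each fixed $b\ge d$, but its constant only as $b\to\infty$. For unbounded OFF periods, our matching bounds let $b$ grow before $n$, so they do not describe the regime in which the two are comparable.

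## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\xi(t)$ record the state of a link and the number of slots spent so far in the current period. This Markov chain is irreducible, aperiodic and positive recurrent. In stationarity, an OFF period starts in a given slot with probability $1/\mu$. We claim that, for every state $\xi$ and every finite nonempty $S\subset\{1,2,\dots\}$,
$$\phi_S(\xi):=\mathbb P(\text{OFF on }S\mid\xi(0)=\xi)\le K\mu\,g(S). \tag{17}$$

If $\xi$ is an ON state, condition on the first OFF slot $r\ge1$. The conditional probability is zero if $r>\min S$. Otherwise it equals $\mathbb P(\text{OFF on }S\mid\text{an OFF period starts at }r)$, which is at most $\mu g(S)$.

If $\xi$ is an OFF state with $k+1$ elapsed slots, consider the event that the link is OFF in slots $0,\dots,r$ and ON in slot $r+1$. Given $\xi$, its probability is
$$\frac{\mathbb P(D=k+r+1)}{\mathbb P(D>k)}\le K\,\mathbb P(D>r). \tag{18}$$
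Its stationary probability is $\mathbb P(D>r)/\mu$. Given this event, the future has the same law in both cases. Summing over $r$ proves (17).

Shift time so that $\max S_1=0$. We may assume $g(S_1)>0$. Part (a) follows from (17) and the Markov property, with $c_0=\log(K\mu)$.

The right side of (18) is summable in $r$. So the time until the next ON period is tight, uniformly over all OFF states. From the start of that period, the chain converges to its stationary law in total variation. Hence, given that the link is OFF on $S_1$, the law of $\xi(k-1)$ is within $\rho'_k$ of the stationary law, where $\rho'_k\downarrow0$ does not depend on $S_1$.

Integrate $\phi_S$, with $S=S_2-(k-1)$, against these two laws and use (17). This gives (b) with $\rho_k=K\mu\rho'_k$. ∎

*Proof of Lemma 2.* (a) Choose $k$ with $(1+\rho_k)\pi_0<1$. Every $S$ contains at least $|S|/k$ slots at mutual distance at least $k$. By Lemma 1(b), $g(S)\le((1+\rho_k)\pi_0)^{|S|/k}$.

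For the other parts, let $\emptyset\ne S\subseteq[w]$ and $\rho_k<1$. Place $m=\lfloor T/(w+k)\rfloor$ copies of $S$ in $[T]$, with period $w+k$. By Lemma 1(b), their union $S'$ satisfies
$$|S'|=m|S|,\qquad J(S')\le m\big(J(S)-\log(1-\rho_k)\big). \tag{19}$$

(b) With $y=|S|/(w+k)$, (19) gives $\Phi(y)/y\le(J(S)-\log(1-\rho_k))/|S|$. Let $k\to\infty$ and take the infimum over $S$. The reverse inequality is $\Phi(y)\ge\gamma y$.

(c) Fix $k$ with $\rho_k\le1/2$. By (1), there are arbitrarily large $w$ and sets $S\subseteq[w]$ with $|S|\ge(y-\delta/2)w$ and $J(S)\le(\Phi(y)+\delta/2)w$. Apply (19) with one sufficiently large such $w$. ∎

## Appendix B: Proof of Lemma 3

Take $\delta\le1/4$ so small that $p\le1-3\delta$ and $H(2\delta)+2\gamma\delta<\gamma/2$. Call a slot *good* if:

1. at most $(1-2\delta)n$ packets arrive;
2. every queue is connected to at least $2\delta n$ servers;
3. every set of at least $\delta n$ queues has at least $(1-\delta)n$ neighboring servers.

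In any slot, $B_0$ increases by at most $n$. In a good slot that is not a reset, it decreases by at least $\delta n$, as the following two cases show.

- If at least $\delta n$ queues remain nonempty, then age-maximality and condition 3 show that at least $(1-\delta)n$ packets are served. Now use condition 1.
- Otherwise, fewer than $\delta n$ new packets remain. As the slot is not a reset, some packet of positive age remains. By age-maximality and condition 2, at least $2\delta n$ packets of positive age are served.

Suppose that the $T$ slots ending at $s$ contain no reset. Then the last reset before $s$ is $s-t$ for some $t\ge T$. If $m$ of the following $t$ slots are not good, then
$$0\le B_0(s)\le\delta n+mn-(t-m)\delta n.$$
For $t\ge3$ this gives $m>\delta t/2$. So more than $\delta t/4$ slots violate condition 1, or more than $\delta t/4$ slots violate condition 2 or 3. By Assumption 2, the first alternative has probability at most $e^{-ntI_B(\delta,\delta/4)}$ for large $n$ and $t$.

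A slot that violates condition 2 or 3 contains an all-OFF rectangle of links. It consists either of one queue and more than $(1-2\delta)n$ servers, or of at least $\delta n$ queues and at least $\delta n$ servers. For large $n$, the sum of $e^{-\gamma\cdot\text{area}}$ over all such rectangles is at most
$$n\,e^{nH(2\delta)-\gamma(1-2\delta)n}+4^ne^{-\gamma\delta^2n^2}\le e^{-\gamma n/2}.$$
By (2) and a union bound over slots and rectangles, the second alternative has probability at most $2^te^{-\gamma\delta nt/8}$. Summing both bounds over $t\ge T$ proves the lemma. ∎

## Appendix C: Proof of Lemma 5

Let $\mathcal X=[1/(d+1),1]$ if $d<\infty$, and $\mathcal X=\{\hat x_1,\dots,\hat x_n\}$ if $d=\infty$. We first show that
$$F(x,y)\ge\lambda\qquad\text{for all }x\in\mathcal X,\ 1-x<y\le1. \tag{20}$$
This is immediate if $d<\infty$ or $x=1$, and it follows from (4) if $y\le1/2$.

In the remaining case, $x=(1+\epsilon)k/n$ and $v=1-y<1/2$. Put $\varphi(s)=s^2/(s-v)$. For $s>0$ with $s\ge3v/2$ we have $(1+\epsilon)s-v\le(1+3\epsilon)(s-v)$, and hence
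$$\varphi((1+\epsilon)s)\ge\varphi(s)/(1+3\epsilon).$$
If $k/n\ge3v/2$, taking $s=k/n$ proves (20).

If $k/n<3v/2$, then $v<x<(1+\epsilon)3v/2\le2v$. Since $\varphi$ decreases on $(v,2v]$, we get $\varphi(x)\ge\varphi(3v/2)/(1+3\epsilon)$. Let $x'$ be the least multiple of $1/n$ that is at least $3v/2$. Then $x'\le1$, and $x'\le3v$ because $1/n<3v/2$. As $\varphi(3v/2)=\varphi(3v)$, we have $\varphi(x')\le\varphi(3v/2)$. Thus $F(x,y)\ge F(x',y)/(1+3\epsilon)\ge\lambda$, which proves (20).

Next we show that (10) holds for all $x\in\mathcal X$ and all large $w$. Suppose that it fails along a sequence $w_r\to\infty$, with $x_r\in\mathcal X$ and $S_r\subseteq[w_r]$. Passing to a subsequence, let $x_r\to x\in\mathcal X$ and $|S_r|/w_r\to y$.

The left side of (10) exceeds $\gamma|S_r|$. This forces $|S_r|>(1-x_r)w_r$ and $(1-\epsilon)\lambda/x_r^2>\gamma\ge\lambda$. Hence $x^2\le1-\epsilon$ and $y\ge1-x>0$.

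The left side also exceeds $J(S_r)-2c_0$. Dividing by $w_r$ and using (1) gives
$$0<\gamma y\le\Phi(y)\le(1-\epsilon)\lambda\,\frac{x+y-1}{x^2}.$$
So $x+y>1$ and $F(x,y)\le(1-\epsilon)\lambda$, contradicting (20).

This settles the case $d=\infty$. If $d<\infty$, neither $\mathcal X$ nor $\lambda$ depends on $n$, and only the values $x<1/(d+1)$ remain. Take $w$ divisible by $d+1$. Either $J(S)=\infty$, or $|S|\le dw/(d+1)$ and the left side of (10) is negative. In both cases (10) holds. ∎

## References

[1] Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," arXiv:1601.06241, 2016.

[2] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime," in *Proc. ACM SIGMETRICS*, 2009.

[3] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," in *Proc. Information Theory and Applications Workshop*, 2011.

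[4] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Netw.*, 2014; arXiv:1301.3598.

[5] B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Netw.*, 2015; arXiv:1212.1638.

[6] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, 2001.

[7] L. Ying, R. Srikant, A. Eryilmaz, and G. E. Dullerud, "A large deviations analysis of scheduling in wireless networks," *IEEE Trans. Inf. Theory*, 2006.

[8] S. Shakkottai, "Effective capacity and QoS for wireless scheduling," *IEEE Trans. Autom. Control*, 2008.

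[9] V. J. Venkataramanan and X. Lin, "On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions," *IEEE Trans. Inf. Theory*, 2013.
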